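# A SHARP STEP CONDITION FOR THE FULLY DISCRETE APPROXIMATION OF PARABOLIC VARIATIONAL INEQUALITIES WITH MEASURABLE OBSTACLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parabolic variational inequality with a measurable obstacle may have many weak solutions, and the relevant one is the smallest. We ask whether the implicit Euler scheme with linear finite elements and a locally averaged obstacle computes it. For every square integrable obstacle lying below a function of finite energy, we prove that it does if $h^2/\tau\to0$. The meshes need only be shape regular and the coefficients bounded and measurable. On the standard triangulation of a cube in dimension $d\ge2$, the condition $h^2/\tau\to0$ is also necessary for convergence for all obstacles, already for the Laplacian. A penalty parameter $\gamma\to0$ with $h^2/\gamma\to0$ removes the step condition. Both convergence and its failure carry over to state constrained control problems.

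**Key words.** Parabolic obstacle problem, Irregular obstacles, Minimal solution, Discrete approximations for control problems, State constraints.

**AMS Classification:** 65M60, 65M12, 35K85, 49M25

## 1. Introduction.

### 1.1. Formulation of the problem.

We study the numerical approximation of parabolic obstacle problems, and of their optimal control, when the obstacle has no regularity in space or time.

Let $\Omega\subset\mathbb R^d$ ($d\ge1$) be a bounded Lipschitz polyhedral domain with boundary $\Gamma$. Let $Q=\Omega\times]0,T[$ and $Ay=-\operatorname{div}(\mathbf a(x)\nabla y)$. Denoting by $\beta$ the subdifferential of the indicator function of $\mathbb R^+$, we consider

$$\frac{\partial y}{\partial t}+Ay+f(y)+\beta(y-\psi)\ni v\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+by=0\ \text{ on }\Gamma\times]0,T[,\qquad y(0)=y_o. \tag{1.1}$$

The state $y(v)$ is the minimal weak solution of (1.1), defined in §1.2. With $U_{ad}=\{v:\|v\|_{L^q(Q)}\le M_o\}$, the control problem reads

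$$(\mathcal P)\quad\begin{cases}\text{minimize } J(y,v)=\displaystyle\int_Q\big(L(x,t,y)+G(x,t,v)\big)\,dx\,dt+\int_\Omega\ell(x,y(T))\,dx\\[2mm] \text{subject to } v\in U_{ad},\quad y=y(v),\quad F(x,t,y)\le0\ \text{ a.e. in }Q.\end{cases}$$

Put $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $W(0,T)=L^2(0,T;V)\cap H^1(0,T;V')$. Our assumptions are the following.

**(H1)** The matrix $\mathbf a$ is symmetric, bounded and measurable, and $\mathbf a\ge m_oI$ with $m_o>0$. Moreover $b\ge0$ is a constant, $f$ is Lipschitz and $y_o\in V$.

**(H2)** $\psi\in L^2(Q)$, and $\mathcal K=\{\zeta\in W(0,T):\zeta\ge\psi\text{ a.e.}\}$ is nonempty.

**(H3)** $2\le q<\infty$. The functions $L,G,F,\ell$ are Carathéodory, $G$ is convex in $v$, and $|L|\le C(1+y^2)$, $|G|\le C(1+|v|^q)$, $|F|+|\ell|\le C(1+|y|)$.

Every bounded measurable obstacle satisfies (H2). Assumptions (H1) and (H2) are in force throughout, and (H3) is used only in Section 5.

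Our starting point is the work of Bergounioux and Zidani [1]. They formulate the problem for $\psi\in L^q(Q)$. However, their analysis relies on a continuous state and on a multiplier in $L^q(Q)$, and for such obstacles neither need exist (Example 1.1). Their bound for the squared error in the state equation is of order $\tau+h^2/\tau$, where $h$ and $\tau$ are the space and time steps. For equations, convergence is known to require no relation between $h$ and $\tau$. We show that for the inequality the ratio $h^2/\tau$ can decide which solution is computed.

- If $h^2/\tau\to0$, the scheme converges to $y(v)$ for every obstacle satisfying (H2), on arbitrary shape regular meshes. With a penalty parameter $\gamma\to0$, it is enough that $h^2/(\tau+\gamma)\to0$ (Theorem 3.1).
- Take $A=-\Delta$, $b=0$, $\gamma=0$ and the standard mesh of a cube, $d\ge2$. For any sequence of steps with $h^2/\tau\not\to0$, there is an obstacle $0\le\psi\le1$, smooth except at one instant, for which a subsequence converges to a wrong weak solution (Theorem 4.1). We also find the exact condition for uniform meshes of an interval and for uniform refinements of any planar triangulation, with constant coefficients (Corollary 4.1).
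- In the first situation, if $(\mathcal P)$ is feasible and the state constraint is suitably relaxed, the discrete optimal values converge to $\min(\mathcal P)$. In the second they may stay away from it for all small relaxation parameters (Section 5).

The minimal weak solution was introduced by Mignot and Puel [15]. Its description as a least supersolution was developed by Pierre [18], and in other settings in [13, 14]. We reprove its existence along the way, but that result is not new.

The finite element analyses known to us concern obstacles that are independent of time or regular in time, so that the solution is unique [9, 10, 11, 12, 17, 21]. For instance, the recent space-time method [4] assumes a continuous obstacle with a time derivative in $L^2(0,T;H^{-1}(\Omega))$. Approximation with time dependent convex sets is also the subject of the thesis [7], whose text we have not been able to consult.

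We claim no novelty for order preserving schemes, to which the classical nodal truncation argument [5] applies. The Galerkin scheme generally does not preserve order [20]. Our main tool is a nonlocal replacement for the truncation $w\mapsto w^+$ that works on every shape regular mesh (Lemma 3.1).

**Notation.** The norm and inner product of $H$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\langle\cdot,\cdot\rangle$ is the pairing of $V'$ with $V$. We abbreviate $L^p(0,T;X)$ to $L^p(X)$, write $w=w^+-w^-$, and set

$$a(y,\chi)=\int_\Omega\mathbf a\nabla y\cdot\nabla\chi\,dx+b\int_\Gamma y\chi\,ds,\qquad\langle R_v(y),\chi\rangle=a(y,\chi)+(f(y)-v,\chi).$$

Constants $c,C>0$ do not depend on the discretization parameters.

### 1.2. Preliminaries.

A *strong solution* of (1.1) is a function $y\in\mathcal K$ such that $y(0)=y_o$ and $\int_0^T\langle y'+R_v(y),\zeta-y\rangle\,dt\ge0$ for all $\zeta\in L^2(V)$ with $\zeta\ge\psi$. This is the notion of solution used in [1].

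A *weak solution* is a function $y\in L^2(V)\cap L^\infty(H)$ such that $y\ge\psi$ a.e. and

$$\int_0^T\langle\zeta'+R_v(y),y-\zeta\rangle\,dt\le\tfrac12\|y_o-\zeta(0)\|^2\qquad\forall\zeta\in\mathcal K. \tag{1.2}$$

It is *minimal* if it lies below every other weak solution.

A *supersolution* is a function $z\in L^2(V)\cap L^\infty(H)$ such that

$$\int_0^T\big(-\langle\varphi',z\rangle+\langle R_v(z),\varphi\rangle\big)\,dt\ge(y_o,\varphi(0)) \tag{1.3}$$

for all $\varphi\in W(0,T)$ with $\varphi\ge0$ and $\varphi(T)=0$.

**Example 1.1.** Let $b,f,v,y_o$ vanish and let $\psi=\mathbf 1_{\{t>T/2\}}$. Every $\zeta\in\mathcal K$ satisfies $\zeta(T/2)\ge1$, and it follows that $\lambda\psi$ is a weak solution for each $\lambda\in[1,2]$. The minimal one is $\psi$. Its multiplier is a measure carried by $\{t=T/2\}$.

**Lemma 1.1.** *i) Every weak solution is a supersolution.*

*ii) If $z$ is a supersolution, then $t\mapsto(z(t),1)+\int_0^t\langle R_v(z),1\rangle$ is essentially nondecreasing. Moreover $z(t)$ has an essential limit in $L^1(\Omega)$ as $t\uparrow T$, which we denote by $z(T)$.*

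*Proof -* i) Replace $\zeta$ by $\zeta+\lambda\varphi$ in (1.2). The terms in $\lambda^2$ cancel. Divide by $\lambda$ and let $\lambda\to+\infty$. Since $\int_0^T(\langle\varphi',\zeta\rangle+\langle\zeta',\varphi\rangle)\,dt=-(\zeta(0),\varphi(0))$, we obtain (1.3).

ii) The first assertion follows by taking $\varphi$ independent of $x$. In particular $(z(t),1)$ has a finite essential limit at $T$.

Let $s<t$ be Lebesgue points of $z:\,]0,T[\to H$. Let $u_s\in W(s,T)$ solve $u'+Au=v-f(z)$ with the Robin condition and $u(s)=z(s)$. For $0\le\chi\in H$, the solution of the adjoint problem $-\varphi'+A\varphi=0$, $\varphi(t)=\chi$, is nonnegative. Insert it in (1.3), multiplied by piecewise linear cutoffs tending to $\mathbf 1_{]s,t[}$. This gives

$$(z(t),\chi)\ge(z(s),\varphi(s))+\int_s^t(v-f(z),\varphi)=(u_s(t),\chi).$$

Hence $z(t)\ge u_s(t)$. Since $u_s$ is bounded in $L^2(s,T;V)$ independently of $s$,

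$$\|z(t)-u_s(t)\|_{L^1(\Omega)}=(z(t)-u_s(t),1)\le(z(t)-z(s),1)+C\sqrt{T-s}.$$

The right side tends to zero as $s\uparrow T$, uniformly in $t>s$. As $u_s$ is continuous at $T$ with values in $H$, the family $z(t)$ is Cauchy in $L^1(\Omega)$. ■

## 2. Discretization of the state inequality.

### 2.1. Discretization and approximating spaces.

**2.1.1. Grid for $\Omega$.** We use conforming simplicial triangulations of maximal diameter $h\le1$. They are uniformly shape regular, and adjacent elements have comparable diameters (which is automatic if $d\ge2$).

Let $\mathcal Y_h$ be the space of continuous piecewise affine functions, with nodes $x_j$, nodal basis $\varphi_j$ and interpolation operator $\mathcal I_h$. Put

$$m_j=(\varphi_j,1),\qquad M_{jk}=(\varphi_j,\varphi_k),\qquad A_{jk}=a(\varphi_j,\varphi_k),\qquad(\theta,\chi)_h=\sum_jm_j\theta(x_j)\chi(x_j).$$

On $\mathcal Y_h$, the quantity $(\chi,\chi)_h$ is uniformly equivalent to $\|\chi\|^2$.

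Problem (1.1) ignores the values of $\psi$ on a null set, so nodal values of $\psi$ cannot be used. We use the averaging operator of Carstensen [3],

$$\Pi u=\sum_ju_j\varphi_j,\qquad u_j=m_j^{-1}(u,\varphi_j).$$

It preserves order and constants, is self-adjoint in $H$, and is a contraction in $H$ and in $L^\infty(\Omega)$. The Poincaré inequality on the supports of the $\varphi_j$ gives, for $u,\chi\in V$,

$$\|\Pi u\|_V\le C\|u\|_V,\qquad\|u-\Pi u\|\le Ch\|\nabla u\|,\qquad|(u-\Pi u,\chi)|\le Ch^2\|\nabla u\|\,\|\nabla\chi\|. \tag{2.1}$$

For the last bound, note that $(u-\Pi u,\chi)=\sum_j\int_\Omega\varphi_j(u-u_j)(\chi-\chi_j)$.

**2.1.2. Partition of $[0,T]$.** Let $\tau=T/N$, $t_i=i\tau$ and $I_i=]t_{i-1},t_i]$. For a function $u$ of time, $\bar u^i$ is its mean over $I_i$. For a family $(u^i)$ we write $Du^i=u^i-u^{i-1}$, and $u_\delta$ is the step function equal to $u^i$ on $I_i$.

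We also set $\Lambda_i(t)=(1-|t-t_{i-1}|/\tau)^+$ for $1\le i\le N$. If $X$ is a Hilbert space and $u\in L^2(X)$, the step functions built from $\bar u^i$ and from $\tau^{-1}\int_0^T\Lambda_iu\,dt$ both converge to $u$ in $L^2(X)$.

**2.1.3. The scheme.** Let $\gamma\in[0,1]$ and $\delta=(h,\tau,\gamma)$. Starting from $y_h^0=\Pi y_o$, we seek $y_h^i,\theta_h^i\in\mathcal Y_h$ such that

$$(Dy_h^i,\chi)+\tau a(y_h^i,\chi)+\tau(f(y_h^i)-\bar v^i,\chi)=\tau(\theta_h^i,\chi)_h\qquad\forall\chi\in\mathcal Y_h, \tag{2.2a}$$

$$\theta_h^i\ge0,\qquad y_h^i-\Pi\bar\psi^i+\gamma\theta_h^i\ge0,\qquad(\theta_h^i,\,y_h^i-\Pi\bar\psi^i+\gamma\theta_h^i)_h=0. \tag{2.2b}$$

The main case is $\gamma=0$, the usual discrete variational inequality. For $\gamma>0$ we obtain its nodal penalization.

If $\tau\operatorname{Lip}(f)<1$, each step is a strongly monotone problem. Hence there is a unique solution $y_\delta=y_\delta(v)$, and it depends continuously on $v$. Throughout, $\delta\to0$ refers to a sequence, and $\tau$ is assumed small.

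The defect of monotonicity of the scheme is measured by

$$\kappa_\delta=\max\Big\{\frac{(M_{jk}+\tau A_{jk})^+}{M_{jk}}\ :\ j\ne k,\ M_{jk}>0\Big\}.$$

Thus $\kappa_\delta=0$ exactly when $[M_{jk}+\tau A_{jk}]$ is an M-matrix. On an edge of a largest element we have $M_{jk}\ge ch^d$ and $|A_{jk}|\le Ch^{d-2}$. Therefore

$$\kappa_\delta\le\tfrac12\quad\Longrightarrow\quad h^2\le C\tau. \tag{2.3}$$

On general meshes $\Pi u$ converges to $u$ only weakly in $V$. The next lemma compensates for this.

**Lemma 2.1.** *Let $z\in L^2(V)$ and $\delta\to0$. There are nonnegative $c^0,\dots,c^N\in\mathcal Y_h$ such that $Z^i=\Pi\bar z^i+c^i$ satisfies $Z_\delta\to z$ in $L^2(V)$, and*

$$\max_i\|c^i\|_{L^\infty(\Omega)}+\tau^{-1}\max_i\|Dc^i\|_{L^\infty(\Omega)}\to0.$$

*Proof -* Choose $g\in C^\infty(\overline Q)$, depending on $\delta$, that converges to $z$ in $L^2(V)$ so slowly that $h\|g\|_{C^2(\overline Q)}\to0$. Set

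$$c^i=\mathcal I_h\bar g^i-\Pi\bar g^i+h\|\nabla g\|_{L^\infty(Q)}\quad(i\ge1),\qquad c^0=c^1.$$

The bound $|\mathcal I_hu-\Pi u|\le h\|\nabla u\|_{L^\infty}$ gives the sign of $c^i$ and the estimates on $c^i$ and $Dc^i$. Finally,

$$Z^i=\Pi(\bar z^i-\bar g^i)+\mathcal I_h\bar g^i+h\|\nabla g\|_{L^\infty(Q)}.$$

The convergence follows from (2.1) and $\|\mathcal I_hu-u\|_V\le Ch\|u\|_{C^2}$. ■

### 2.2. Stability and compactness.

No relation between $h$, $\tau$ and $\gamma$ is needed in this subsection.

**Lemma 2.2.** (Stability) *For $v$ in a bounded subset of $L^2(Q)$,*

$$\max_i\|y_h^i\|^2+\tau\sum_i\Big(\|y_h^i\|_V^2+(\theta_h^i,1)_h+\gamma(\theta_h^i,\theta_h^i)_h\Big)+\frac{\tau+\gamma}{\tau}\sum_i\|Dy_h^i\|^2\le C. \tag{2.4}$$

*Proof -* Fix $\zeta\in\mathcal K$ and put $\bar\zeta^0=\bar\zeta^1$. For $i\ge2$ we have $D\bar\zeta^i=\int_0^T\Lambda_i\zeta'\,dt$. Hence

$$\sum_i\|D\bar\zeta^i\|_{V'}^2\le C\tau,\qquad\sum_i\|D\bar\zeta^i\|^2\le\sum_i\|D\bar\zeta^i\|_{V'}\|D\bar\zeta^i\|_V\le C.$$

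Take $\chi=e^i=y_h^i-\Pi\bar\zeta^i$ in (2.2a). By (2.2b), $(\theta_h^i,e^i)_h\le-\gamma(\theta_h^i,\theta_h^i)_h$. Using $(\Pi D\bar\zeta^i,e^i)=(D\bar\zeta^i,\Pi e^i)$ and (2.1), we get

$$\begin{aligned}&\tfrac12\big(\|e^i\|^2-\|e^{i-1}\|^2+\|De^i\|^2\big)+\tau a(e^i,e^i)+\tau\gamma(\theta_h^i,\theta_h^i)_h\\&\qquad\le C\tau\|e^i\|^2+C\tau\big(1+\|\bar v^i\|+\|\bar\zeta^i\|_V+\tau^{-1}\|D\bar\zeta^i\|_{V'}\big)\|e^i\|_V.\end{aligned}$$

The inequalities of Young and Gronwall now bound $\max_i\|y_h^i\|$, $\tau\sum\|y_h^i\|_V^2$, $\tau\gamma\sum(\theta_h^i,\theta_h^i)_h$ and $\sum\|Dy_h^i\|^2$. Taking $\chi=1$ and summing bounds $\tau\sum(\theta_h^i,1)_h$.

If $\gamma>0$, take also $\chi=Dy_h^i/\tau$. By symmetry, $\sum_ia(y_h^i,Dy_h^i)\ge-\frac12a(y_h^0,y_h^0)$. Therefore

$$\tau^{-1}\sum_i\|Dy_h^i\|^2\le C+C\tau\sum_i(\theta_h^i,\theta_h^i)_h\le C/\gamma.\qquad■$$

**Proposition 2.1.** *Let $\delta\to0$ and $v_\delta\rightharpoonup v$ in $L^2(Q)$. Then $y_\delta(v_\delta)$ is relatively compact in $L^2(Q)$, and each of its limit points is a weak solution. If (1.1) has a strong solution, that solution is the only limit point.*

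*Proof -* Let $\chi\in C^\infty(\overline\Omega)$. By (2.2a) and (2.4), the functions $t\mapsto(y_\delta(t),\Pi\chi)$ are bounded in $BV(0,T)$. Thus $(y_\delta,\chi)$ is relatively compact in $L^2(0,T)$. By density this holds for all $\chi\in H$. For each $\varepsilon>0$ there is a finite rank orthogonal projection $P$ of $H$ with $\|u-Pu\|\le\varepsilon\|u\|_V$. The bound in $L^2(V)$ therefore yields compactness in $L^2(Q)$.

Let $y$ be a limit point. By (2.4), $\gamma\theta_\delta\to0$ in $L^2(Q)$, so $y\ge\psi$. Given $\zeta\in\mathcal K$, apply Lemma 2.1 to $\zeta$ and put $e^i=y_h^i-\Pi\bar\zeta^i-c^i$, with $\bar\zeta^0=\bar\zeta^1$. Then $(\theta_h^i,e^i)_h\le0$. Testing with $e^i$ gives, for every $m$,

$$\tfrac12\|e^m\|^2+\sum_{i\le m}\Big((D\bar\zeta^i,\Pi e^i)+\tau a(y_h^i,e^i)+\tau(f(y_h^i)-\bar v_\delta^i,e^i)\Big)\le\tfrac12\|e^0\|^2+o(1).$$

Here the step function of $D\bar\zeta^i/\tau$ tends to $\zeta'$ in $L^2(V')$. Both $e_\delta$ and $\Pi e_\delta$ tend to $y-\zeta$, weakly in $L^2(V)$ and strongly in $L^2(Q)$. Moreover $y_\delta-e_\delta\to\zeta$ strongly in $L^2(V)$. By lower semicontinuity, for almost every $t$,

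$$\tfrac12\|y(t)-\zeta(t)\|^2+\int_0^t\langle\zeta'+R_v(y),y-\zeta\rangle\le\tfrac12\|y_o-\zeta(0)\|^2. \tag{2.5}$$

Letting $t\uparrow T$ gives (1.2).

If $\zeta$ is a strong solution, then $\int_0^t\langle\zeta'+R_v(\zeta),y-\zeta\rangle\ge0$. Subtracting this from (2.5) and applying Gronwall's lemma gives $y=\zeta$. ■

## 3. Convergence to the minimal solution.

Proposition 2.1 does not distinguish between the weak solutions. To identify the limit, we must compare $y_\delta$ with an arbitrary supersolution $z\ge\psi$. The natural test function $(y_\delta-z)^+$ does not belong to $\mathcal Y_h$. Nodal interpolation is not sufficient, since $a(w,\mathcal I_hw^+)$ has no sign on a general mesh.

### 3.1. A nonlocal truncation.

We replace $w^+=w\mathbf 1_{\{w>0\}}$ by $\mathcal I_h(\sigma w)$, where $\sigma$ averages $\mathbf 1_{\{w>0\}}$ over all scales between $h$ and a larger length $\rho$.

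**Lemma 3.1.** *Let $\rho\ge2h$ and $\eta=1/\log(\rho/h)$. For every $w\in\mathcal Y_h$ there is a smooth function $\sigma$ with values in $[0,1]$ such that $\chi=\mathcal I_h(\sigma w)$ satisfies*

$$\|\chi\|_V\le C\|w\|_V,\qquad\|\chi-w^+\|+\|\sigma w-w^+\|\le C\eta\rho\|w\|_V, \tag{3.1}$$

$$a(w,\chi)\ge m_o\int_\Omega\sigma|\nabla w|^2\,dx-C\eta\|w\|_V^2. \tag{3.2}$$

*Proof - Step 1: a Hardy inequality.* By Stein's extension theorem [19, Ch. VI], $w$ extends to a Lipschitz function on $\mathbb R^d$ with $\|w\|_{H^1(\mathbb R^d)}\le C\|w\|_V$. Let $P=\{w>0\}\subset\mathbb R^d$. For $x\in\mathbb R^d$ and $e\in S^{d-1}$ set

$$\mathcal D(x)=\int_{\mathbb R^d}\frac{|\mathbf 1_P(\xi)-\mathbf 1_P(x)|}{|\xi-x|^{d+1}}\,d\xi,\qquad\mathcal M_e(x)=\sup_{r>0}\frac{|w(x+re)-w(x)|}{r},$$

and let $\mathcal M=\int_{S^{d-1}}\mathcal M_e\,de$. On each line parallel to $e$, the function $\mathcal M_e$ is bounded by a constant times the one-dimensional maximal function of $\partial_ew$. The maximal theorem [19, Ch. I] gives $\|\mathcal M\|_{L^2(\mathbb R^d)}\le C\|w\|_V$.

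If $\mathbf 1_P(x+re)\ne\mathbf 1_P(x)$, then $|w(x)|\le|w(x+re)-w(x)|\le r\mathcal M_e(x)$. In polar coordinates, $\mathcal D(x)$ is therefore an integral of $r^{-2}\,dr\,de$ over a subset of $\{r\ge|w(x)|/\mathcal M_e(x)\}$. Hence

$$|w(x)|\,\mathcal D(x)\le\mathcal M(x)\qquad\text{whenever }w(x)\ne0. \tag{3.3}$$

*Step 2: the weight.* Let $k\ge0$ be smooth, supported in the unit ball and of integral one. Define

$$\Phi(x)=\eta\int_h^\rho r^{-d}k(x/r)\,\frac{dr}r,\qquad\sigma=\Phi*\mathbf 1_P.$$

Then $\int\Phi=1$, so $0\le\sigma\le1$. Only radii $r\ge\max(h,|x|)$ contribute to $\Phi(x)$, and $1\le\rho/r$. Consequently

$$\Phi(x)\le C\eta\rho|x|^{-d-1},\qquad|\nabla\Phi(x)|\le C\eta(h+|x|)^{-d-1}.$$

The first bound gives $|\sigma-\mathbf 1_P|\le C\eta\rho\,\mathcal D$. Since $\int\nabla\Phi=0$, the second gives, for $|x'-x|\le h$,

$$|\nabla\sigma(x')|=\Big|\int\nabla\Phi(x'-\xi)\big(\mathbf 1_P(\xi)-\mathbf 1_P(x)\big)\,d\xi\Big|\le C\eta\,\mathcal D(x).$$

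For an element $K$, put $g_K=\max_K|\nabla\sigma|$. By (3.3), $g_K|w|\le C\eta\mathcal M$ on $K$, and $|\sigma w-w^+|\le C\eta\rho\mathcal M$. Thus

$$\|\sigma w-w^+\|\le C\eta\rho\|w\|_V,\qquad\sum_Kg_K^2\|w\|_{L^2(K)}^2\le C\eta^2\|w\|_V^2. \tag{3.4}$$

*Step 3: interpolation.* On $K$ we have

$$\chi-\sigma w=\sum_j(\sigma(x_j)-\sigma)\,w(x_j)\varphi_j,\qquad\nabla\chi-\sigma\nabla w=\sum_j(\sigma(x_j)-\sigma)\,w(x_j)\nabla\varphi_j.$$

These are bounded by $hg_K\max_K|w|$ and by $Cg_K\max_K|w|$, respectively. As $w$ is affine on $K$, we have $|K|\max_K|w|^2\le C\|w\|^2_{L^2(K)}$. So (3.4) implies

$$\|\chi-\sigma w\|\le C\eta h\|w\|_V,\qquad\|\chi-\sigma w\|_V+\|w\nabla\sigma\|\le C\eta\|w\|_V.$$

This proves (3.1). Inequality (3.2) follows from

$$a(w,\chi)=\int_\Omega\sigma\,\mathbf a\nabla w\cdot\nabla w+b\int_\Gamma\sigma w^2+\int_\Omega w\,\mathbf a\nabla w\cdot\nabla\sigma+a(w,\chi-\sigma w).\qquad■$$

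**Remark 3.1.** Step 1 is a variant of the directional Hardy inequality of Davies [6]. The use of directional maximal functions to bound such integrals is borrowed from Nguyen [16].

### 3.2. An asymptotic comparison principle.

We set

$$\omega_\delta=\min\Big\{\frac1{\log\big(2+(\tau+\gamma)/h^2\big)},\ \ \kappa_\delta\frac{h^2}\tau\Big\}. \tag{3.5}$$

Then $\omega_\delta\to0$ if $h^2/(\tau+\gamma)\to0$. By (2.3), this also holds if $\min\{\kappa_\delta,h^2/\tau\}\to0$.

**Proposition 3.1.** *Let $\delta\to0$ with $\omega=\limsup\omega_\delta<\frac12$. Let $v_\delta\rightharpoonup v$ in $L^2(Q)$ and $y_\delta=y_\delta(v_\delta)$. Let $z\ge\psi$ be a supersolution for $v$, and let $Z^i$ be given by Lemma 2.1. For $s\in[0,1]$ put $w^i=y_h^i-Z^i+s$. Then there are functions $\sigma_\delta:Q\to[0,1]$ such that $\sigma_\delta w_\delta-w_\delta^+\to0$ in $L^2(Q)$ and*

$$\limsup_{\delta\to0}\Big(\max_{1\le i\le N}\|(y_h^i-\bar z^i)^+\|^2+\int_Q\sigma_\delta|\nabla w_\delta|^2\Big)\le C(\omega+s). \tag{3.6}$$

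*The constant is independent of $s$ and $\omega$, and depends on $z$ only through $\|z\|_{L^2(V)}$.*

*Proof - Step 1: a basic inequality.* Put $\bar z^0=y_o$ and $Z^0=\Pi y_o+c^0$, so that $w^0=s-c^0$. Taking $\varphi=\Lambda_ip$ in (1.3) gives

$$(D\bar z^i,p)+\tau\langle R^i,p\rangle\ge0\quad\text{for }0\le p\in V,\qquad R^i=\frac1\tau\int_0^T\Lambda_iR_v(z)\,dt. \tag{3.7}$$

In Steps 2 and 3 we shall choose $\chi^i\in\mathcal Y_h$ and $0\le p^i\in V$ with the following properties.

(a) $\chi^i\le(w^i)^+$ at the nodes.

(b) $\chi_\delta$ and $p_\delta$ are bounded by $C$ in $L^2(V)$, and both differ from $w_\delta^+$ by $o(1)$ in $L^2(Q)$.

At a node where $\theta_h^i>0$ we have $y_h^i\le\Pi\bar\psi^i\le Z^i$, and hence $\chi^i\le s$. Test (2.2a) with $\chi^i$ and subtract (3.7) with $p=p^i$:

$$(Dy_h^i-D\bar z^i,p^i)+\tau a(w^i,\chi^i)\le(Dy_h^i,p^i-\chi^i)+s\tau(\theta_h^i,1)_h+\tau r^i.$$

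Writing $\langle S^i,\chi\rangle=a(Z^i,\chi)+(f(Z^i)-\bar v^i,\chi)$, the remainder is

$$r^i=\langle R^i,p^i-\chi^i\rangle+\langle R^i-S^i,\chi^i\rangle+(\bar v_\delta^i-\bar v^i,\chi^i)+a(s,\chi^i)-(f(y_h^i)-f(Z^i),\chi^i).$$

We estimate $\tau\sum_{i\le m}r^i$ term by term, uniformly in $m$.

- Both $R_\delta$ and $S_\delta$ converge to $R_v(z)$ in $L^2(V')$, so the second term contributes $o(1)$. So does the first, by (b) and the density of $L^2(Q)$ in $L^2(V')$.
- By (b) and Proposition 2.1, the functions $\chi_\delta\mathbf 1_{]0,t_m[}$ lie in a compact subset of $L^2(Q)$. Since $v_\delta\rightharpoonup v$, the third term contributes $o(1)$.
- The fourth term contributes at most $Cs$.
- We have $|f(y_h^i)-f(Z^i)|\le C(|w^i|+s)$ and $|w|w^+=(w^+)^2$. By (b), the fifth term contributes at most $C\tau\sum_{i\le m}\|p^i\|^2+Cs+o(1)$.

Together with (2.4), this gives

$$\begin{aligned}&\sum_{i\le m}\Big((Dy_h^i-D\bar z^i,p^i)+\tau a(w^i,\chi^i)\Big)\\&\qquad\le\sum_i\|Dy_h^i\|\,\|p^i-\chi^i\|+C\tau\sum_{i\le m}\|p^i\|^2+Cs+o(1).\end{aligned} \tag{3.8}$$

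We may assume that $\omega_\delta<\frac12$ and, after splitting the sequence, that the minimum in (3.5) is always attained by the same term.

*Step 2: the minimum is the first term.* Put $\rho=\sqrt{\tau+\gamma}$. Then $\rho\ge2h$, and $\eta=1/\log(\rho/h)$ satisfies $h/\rho\le\eta\le3\omega_\delta$. Let $\sigma^i,\chi^i$ be given by Lemma 3.1 for $w^i$, and set

$$p^i=(y_h^i-\bar z^i-c^i+s)^+\qquad(0\le i\le N).$$

By (2.1) and (3.1),

$$\|p^i-(w^i)^+\|+\|\chi^i-(w^i)^+\|+\|\sigma^iw^i-(w^i)^+\|\le C\eta\rho\big(\|w^i\|_V+\|\bar z^i\|_V\big).$$

Since $\rho\to0$, properties (a) and (b) hold, and $\sigma_\delta w_\delta-w_\delta^+\to0$. The last term of (2.4) now gives the estimate that dictates our choice of $\rho$:

$$\sum_i\|Dy_h^i\|\,\|p^i-\chi^i\|\le C\,\frac{\sqrt\tau}{\rho}\cdot\frac{\eta\rho}{\sqrt\tau}=C\eta.$$

By convexity of $u\mapsto(u^+)^2$,

$$(Dy_h^i-D\bar z^i,p^i)\ge\tfrac12\|p^i\|^2-\tfrac12\|p^{i-1}\|^2+(Dc^i,p^i).$$

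Moreover $\sum_i|(Dc^i,p^i)|=o(1)$ and $\|p^0\|^2\le Cs+o(1)$. Inserting these bounds and (3.2) in (3.8), we obtain

$$\|p^m\|^2+\tau\sum_{i\le m}\int_\Omega\sigma^i|\nabla w^i|^2\le C\tau\sum_{i\le m}\|p^i\|^2+C(\omega_\delta+s)+o(1). \tag{3.9}$$

*Step 3: the minimum is the second term.* Then $h^2\le C\tau$. Indeed, this follows from (2.3) if $\kappa_\delta\le\frac12$, and from $\omega_\delta<\frac12$ otherwise.

Take $p^i=\chi^i=\mathcal I_h(w^i)^+$ and $n^i=\mathcal I_h(w^i)^-$. Let $\sigma^i$ be the indicator of the union of the elements on which $w^i\ge0$. On an element where $w^i$ changes sign, $|w^i|$, $p^i$ and $n^i$ are bounded by $h|\nabla w^i|$. Also $|\nabla p^i|\le C|\nabla w^i|$ on every element. Hence (a) and (b) hold, and $\sigma_\delta w_\delta-w_\delta^+\to0$.

Since $n^ip^i$ vanishes at the nodes, the definition of $\kappa_\delta$ gives

$$(n^i,p^i)+\tau a(n^i,p^i)\le\kappa_\delta\,(n^i,p^i)\le\kappa_\delta h^2\|\nabla w^i\|^2=\omega_\delta\tau\|\nabla w^i\|^2.$$

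As $w^i=p^i-n^i$ and $w^{i-1}\le p^{i-1}$, it follows that

$$(Dw^i,p^i)+\tau a(w^i,p^i)\ge\tfrac12\|p^i\|^2-\tfrac12\|p^{i-1}\|^2+m_o\tau\int_\Omega\sigma^i|\nabla w^i|^2-\omega_\delta\tau\|\nabla w^i\|^2.$$

Now $Dy_h^i-D\bar z^i=Dw^i+Dc^i-(I-\Pi)D\bar z^i$. The term $Dc^i$ is treated as in Step 2. By (2.1) and the continuity of translations in $L^2(V)$,

$$\sum_i\big|((I-\Pi)D\bar z^i,p^i)\big|\le C\frac{h^2}\tau\Big(\tau\sum_i\|\nabla D\bar z^i\|^2\Big)^{1/2}=o(1).$$

So (3.9) holds in this case too.

*Step 4: conclusion.* In both cases $\|(y_h^i-\bar z^i)^+\|\le\|p^i\|+o(1)$, uniformly in $i$. In Step 3 this uses $\|\bar z^i-\Pi\bar z^i\|^2\le C\int_{I_i}\|z\|_V^2\,dt$. The discrete Gronwall lemma applied to (3.9) gives (3.6). ■

### 3.3. The convergence theorem.

**Theorem 3.1.** *Assume (H1) and (H2).*

*i) For every $v\in L^2(Q)$, problem (1.1) has a minimal weak solution $y(v)$. It is the least supersolution above $\psi$, and it equals the strong solution when there is one.*

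*ii) Let $\delta\to0$, $v_\delta\rightharpoonup v$ in $L^2(Q)$ and $y_\delta=y_\delta(v_\delta)$. Then*

$$\limsup_{\delta\to0}\|y_\delta-y(v)\|_{L^2(Q)}^2\le C\limsup_{\delta\to0}\omega_\delta, \tag{3.10}$$

*where $C$ depends only on the data, the mesh regularity and $\sup\|v_\delta\|_{L^2(Q)}$.*

*iii) If in addition $\omega_\delta\to0$, in particular if $h^2/(\tau+\gamma)\to0$, then*

$$y_\delta\to y(v)\ \text{ in }L^2(Q),\qquad\nabla y_\delta\to\nabla y(v)\ \text{ in }L^r(Q)\ \ (1\le r<2),\qquad y_h^N\to y(v)(T)\ \text{ in }L^1(\Omega).$$

*Proof -* i) Take any sequence with $h^2/\tau\to0$, and let $y$ be a limit point of $y_\delta(v)$. By Proposition 2.1 it is a weak solution, hence a supersolution. By Proposition 3.1 with $s=0$, it lies below every supersolution $z\ge\psi$. By Lemma 1.1 it is therefore the minimal weak solution. The last assertion is contained in Proposition 2.1.

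ii) If $\omega=\limsup\omega_\delta\ge\frac12$, the estimate follows from (2.4). Otherwise, let $\tilde y$ be a limit point of $y_\delta$. It is a weak solution, so $\tilde y\ge y(v)$. Proposition 3.1 with $z=y(v)$ and $s=0$ gives $\|(\tilde y-y(v))^+\|_{L^2(Q)}^2\le C\omega$. By compactness, (3.10) follows.

iii) Convergence in $L^2(Q)$ follows from ii). For the gradients we argue in the spirit of Boccardo and Murat [2]. Apply Proposition 3.1 with $z=y(v)$ and $s>0$. Then $w_\delta\to s$ in $L^2(Q)$, and so

$$s(\sigma_\delta-1)=\sigma_\delta(s-w_\delta)+(\sigma_\delta w_\delta-w_\delta^+)+(w_\delta^+-s)\to0\quad\text{in }L^2(Q).$$

Since $\nabla w_\delta$ is bounded in $L^2(Q)$, estimate (3.6) yields

$$\limsup\int_Q|\nabla y_\delta-\nabla Z_\delta|=\limsup\int_Q\sigma_\delta|\nabla w_\delta|\le C\sqrt s.$$

The left side does not depend on $s$. Hence $\nabla y_\delta\to\nabla z$ in $L^1(Q)$, and by interpolation in $L^r(Q)$ for $r<2$.

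It remains to treat the final time. Let $e=y_h^N-z(T)$. By (3.6) with $s=0$ and Lemma 1.1, $e^+\to0$ in $L^1(\Omega)$. Testing (2.2a) with $1$ gives $(y_h^N,1)\ge(y_\delta(t),1)-C\sqrt{T-t}$. Average this over $]T-\varepsilon,T[$, and let $\delta\to0$ and then $\varepsilon\to0$. We obtain $\liminf(e,1)\ge0$. Since $|e|=2e^+-e$, the proof is complete. ■

**Remark 3.2.** With $\gamma=h^2|\log h|$, the scheme converges without any relation between $h$ and $\tau$. If $A_{jk}\le0$ for all $j\ne k$, then $\omega_\delta\le h^2/\tau$, which is the term found in [1, Theorem 3.2].

## 4. Necessity of the step condition.

In this section $\gamma=0$ and $b=0$.

Let $\mathcal N_j=\{m:M_{jm}>0\}$. An ordered pair $(j,k)$ of distinct adjacent nodes is called *ordinary* if

$$\mathcal N_k\not\subset\mathcal N_j\qquad\text{and}\qquad\mathcal N_m\not\subset\mathcal N_k\quad\text{for all }m\in\mathcal N_j\setminus\{k\}.$$

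Where the mesh is locally invariant under a lattice of translations acting transitively on its nodes, every pair is ordinary. Indeed, the neighbourhoods are then distinct translates of one finite set.

We consider sequences $\delta\to0$ with the following property.

**(N)** There is $c_o>0$ such that all elements have diameter at least $c_oh$, $\ c_o\tau\le h^2$, and at least $c_oh^{-d}$ ordinary pairs satisfy $M_{jk}+\tau A_{jk}\ge c_oM_{jk}$.

### 4.1. An overshoot in three steps.

Assume (N), and let $f=0$ and $v=0$. Put $\mathbf M=h^{-d}[M_{jk}]$ and $\mathbf B=h^{-d}[M_{jk}+\tau A_{jk}]$. These matrices are uniformly positive definite and have bounded entries. Their $j$-th rows are supported in $\mathcal N_j$, whose cardinality is bounded. Moreover $\mathbf M_{jm}\ge c$ for $m\in\mathcal N_j$.

Since $a(1,\cdot)=0$, we may subtract $1$ from the state and from the obstacle. In nodal vectors, one step from $U$ with obstacle $P$ produces the solution $W=\mathcal S(U,P)$ of

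$$W\ge P,\qquad\mathbf BW-\mathbf MU\ge0,\qquad(\mathbf BW-\mathbf MU)\cdot(W-P)=0.$$

Writing this as a problem for $W-P$ and using the coercivity of $\mathbf B$, we get, in the Euclidean norm,

$$|\mathcal S(U,P)-\mathcal S(U',P')|\le C\big(|U-U'|+|P-P'|\big). \tag{4.1}$$

Among the pairs in (N), select $\nu\ge ch^{-d}$ pairs $(j,k)$ for which the balls $B(x_j,5h)$ are disjoint. For each of them choose $l\in\mathcal N_k\setminus\mathcal N_j$. Let $E_1$ and $E_2$ be the indicator vectors of the selected nodes $l$ and $k$, respectively, and let $\mathbf 1=(1,\dots,1)$.

**Lemma 4.1.** *There are constants $\alpha_o,\lambda,c_1\in]0,1]$ with the following property. For $0<\alpha\le\alpha_o$ and $\frac12\le\mu\le1$, the vectors*

$$W^1=\mathcal S(-\mu\mathbf 1,-\alpha E_1),\qquad W^2=\mathcal S(W^1,-\lambda\alpha E_2),\qquad W^3=\mathcal S(W^2,0)$$

*satisfy $\sum_jm_jW^3_j\ge c_1\alpha$.*

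Thus a nonpositive initial state and three nonpositive obstacles produce a state of positive mean.

*Proof -* For $\alpha_o$ small we have $\mu\mathbf M\mathbf 1-\alpha\mathbf BE_1\ge0$. Hence $W^1=-\alpha E_1$.

Since $\mathbf MW^1\le0$, we have $\mathcal S(W^1,0)=0$. By (4.1), $|W^2|\le C\lambda\alpha\sqrt\nu$. So in at least $\nu/2$ of the balls, all components of $W^2$ are bounded in modulus by $C\lambda\alpha$. Fix such a ball, with its nodes $j,k,l$. At all its nodes other than $k$ we have $W^2\ge0$.

If $\lambda$ is a small enough constant, then

$$(\mathbf BW^2-\mathbf MW^1)_k\ge\alpha\mathbf M_{kl}-C\lambda\alpha>0.$$

By complementarity, $W^2_k=-\lambda\alpha$. Next, $(\mathbf MW^1)_j=0$ because $l\notin\mathcal N_j$. Hence $(\mathbf BW^2)_j\ge0$, that is,

$$\sum_{m\in\mathcal N_j\setminus\{k\}}\mathbf B_{jm}W^2_m\ge\lambda\alpha\,\mathbf B_{jk}\ge c\lambda\alpha.$$

Therefore $W^2_m\ge c\lambda\alpha$ for some $m\in\mathcal N_j\setminus\{k\}$.

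As the pair is ordinary, there is $n\in\mathcal N_m\setminus\mathcal N_k$. Then $k\notin\mathcal N_n$, so $W^2\ge0$ on $\mathcal N_n$, and

$$(\mathbf BW^3)_n\ge(\mathbf MW^2)_n\ge\mathbf M_{nm}W^2_m\ge c\lambda\alpha.$$

Since $W^3\ge0$ everywhere, the sum of its components over $\mathcal N_n$ is at least $c\lambda\alpha$. We conclude by summing over the balls and using $m_j\ge ch^d$. ■

### 4.2. Convergence to a wrong solution.

The obstacles of Lemma 4.1 depend on the mesh. We now combine them into a single function.

**Theorem 4.1.** *Let $b,f,v,y_o$ and $\gamma$ vanish, and let $\delta\to0$ satisfy (N). There exist an obstacle $\psi$, a constant $c_*>0$ and a subsequence such that:*

*i) $0\le\psi\le1$, $\ \psi=0$ for $t\le T/2$, and $\psi\in C^\infty(\overline\Omega\times]T/2,T])$;*

*ii) the minimal weak solution is $\mathbf 1_{\{t>T/2\}}$;*

*iii) along the subsequence, $\displaystyle\int_\Omega y_\delta(x,t)\,dx\ge|\Omega|+c_*$ for all $t\ge T/2+4\tau$.*

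*In particular, a further subsequence converges in $L^2(Q)$ to a weak solution that is not minimal.*

*Proof - Step 1: profiles in space.* Let $r\in]0,\frac12[$, to be fixed below, and let $\alpha=\min\{\alpha_o,r^d/2\}$. The sets $\{\varphi_j>1-r\}$ are pairwise disjoint and have measure $(d+1)r^dm_j$. We can therefore choose smooth functions $g_j$ supported in them, with $0\le g_j\le\frac12$ and $\int_\Omega g_j=\alpha m_j$.

The value of $\Pi g_j$ at $x_j$ lies in $[(1-r)\alpha,\alpha]$. Its values at adjacent nodes lie in $[0,Cr\alpha]$, and its other nodal values vanish. Summing over the selected nodes, put

$$g^{(1)}=\sum g_l,\qquad g^{(2)}=\lambda\sum g_k.$$

The nodal vectors of $\Pi g^{(1)}$ and $\Pi g^{(2)}$ differ from $\alpha E_1$ and $\lambda\alpha E_2$ by at most $Cr\alpha$ in each component.

*Step 2: the obstacle.* Extract a subsequence $\delta_n$ with $\tau_1<T/8$, $\tau_{n+1}\le\tau_n/16$ and $\tau_{n+1}/\tau_n\to0$. Let $t_n^*\in\{T/2,\,T/2+\tau_n/2\}$ be the first point of the $n$-th time grid that is not less than $T/2$. Fix $\vartheta\in C_c^\infty(]\frac14,1[)$ with $0\le\vartheta\le2$ and $\int\vartheta=1$.

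Set $\psi=0$ for $t\le T/2$. For $t>T/2$ set

$$\psi(x,t)=1-\sum_n\Big[\vartheta\Big(\frac{t-t_n^*}{\tau_n}\Big)g_n^{(1)}(x)+\vartheta\Big(\frac{t-t_n^*}{\tau_n}-1\Big)g_n^{(2)}(x)\Big].$$

The $n$-th term is supported in $\tau_n/4<t-T/2<5\tau_n/2$. These intervals are disjoint, which gives i). They are separated by gaps on which $\psi=1$, and the gaps accumulate at $T/2$.

The function $z=\mathbf 1_{\{t>T/2\}}$ is a supersolution above $\psi$. So the minimal solution $y$ satisfies $\psi\le y\le z$. Hence $y=0$ before $T/2$ and $y=1$ on the gaps. By Lemma 1.1, $(y(t),1)$ is nondecreasing. Therefore $y=z$, which is ii).

*Step 3: the discrete solution.* Fix $n$ and write $t_n^*=t_i$. The discrete solution vanishes up to step $i-1$. The terms of $\psi$ with index less than $n$ vanish up to time $t_{i+3}$. The terms with index greater than $n$ change each time average of $\psi$ by at most $3\tau_{n+1}/\tau_n$.

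Up to an error $C(r\alpha+\tau_{n+1}/\tau_n)$ in each component, the shifted obstacles at steps $i,\dots,i+3$ are therefore

$$-\mu\mathbf 1,\qquad-\alpha E_1,\qquad-\lambda\alpha E_2,\qquad0,$$

with $\mu\in\{1,\frac12\}$. Note that $\mathcal S(-\mathbf 1,-\mu\mathbf 1)=-\mu\mathbf 1$. There are at most $Ch^{-d}$ nodes, so Lemma 4.1 and four applications of (4.1) give

$$\int_\Omega(y_h^{i+3}-1)\,dx\ge c_1\alpha-C(r\alpha+\tau_{n+1}/\tau_n),$$

with $C$ independent of $r$ and $\alpha$. Fix $r\le c_1/(4C)$. For $n$ large, the right side is at least $c_*=c_1\alpha/2$. Testing (2.2a) with $1$ shows that the integral of the discrete solution cannot decrease afterwards. This proves iii), after discarding finitely many terms. The last assertion follows from Proposition 2.1. ■

We say that a sequence $\delta\to0$ is *convergent for all data* if $y_\delta(v)\to y(v)$ in $L^2(Q)$ for every $v\in L^2(Q)$ and all $f,y_o,\psi$ satisfying (H1) and (H2).

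**Corollary 4.1.** *Let $\gamma=0$ and $b=0$.*

*i) Let $A=-\Delta$ on $]0,1[^d$, $d\ge2$, with the standard (Kuhn) triangulations of uniform cubic grids. A sequence is convergent for all data if and only if $h^2/\tau\to0$.*

*ii) Let $A=-d^2/dx^2$ on an interval, with uniform meshes. A sequence is convergent for all data if and only if $\liminf\tau/h^2\ge1/6$.*

*iii) Let $d=2$, let $\mathbf a$ be constant, and let the meshes be uniform midpoint refinements of any fixed triangulation. A sequence is convergent for all data if and only if $\min\{\kappa_\delta,h^2/\tau\}\to0$.*

*Proof -* In case ii), every edge has $(M_{jk}+\tau A_{jk})/M_{jk}=1-6\tau/h^2$, so the stated condition means $\kappa_\delta\to0$. Sufficiency in all three cases thus follows from Theorem 3.1. For necessity, by Theorem 4.1, it is enough to find a subsequence satisfying (N) when the condition fails. In case ii) this is immediate from the formula above.

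In case i), take a subsequence with $h^2\ge c\tau$. On the simplex $\{1\ge\xi_1\ge\dots\ge\xi_d\ge0\}$, the barycentric coordinates of the two ends of the main diagonal are $1-\xi_1$ and $\xi_d$. Their gradients are orthogonal. So $A_{jk}=0$ on the main diagonal of every grid cube. Away from $\Gamma$ these pairs are ordinary, and (N) holds.

In case iii), take a subsequence with $h^2\ge c\tau$ and $\kappa_\delta\ge c$. Then some triangle $K$ has an edge for which the element matrices satisfy $M^K_{jk}+\tau A^K_{jk}\ge cM^K_{jk}$. All triangles lying in the same initial triangle as $K$ are translates or point reflections of $K$. Hence $M_{jk}+\tau A_{jk}\ge cM_{jk}$ on every parallel edge interior to that initial triangle. At least $ch^{-2}$ of these edges give ordinary pairs. ■

## 5. Approximation of the optimal control problem.

Let $U_{ad,\delta}$ consist of the elements of $U_{ad}$ that are constant on each cell $K\times I_i$. We relax the state constraint in integral form, as in [1]:

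$$(\mathcal P_\delta^\varepsilon)\qquad\text{minimize }J(y_\delta(v),v)\quad\text{subject to}\quad v\in U_{ad,\delta},\quad\int_QF^+(x,t,y_\delta(v))^2\,dx\,dt\le\varepsilon.$$

No bound on the multiplier is imposed. An infeasible problem has the value $+\infty$.

**Theorem 5.1.** *Assume (H1)-(H3) and that $(\mathcal P)$ is feasible. Then $(\mathcal P)$ has a solution. Let $\delta\to0$ with $\omega_\delta\to0$. There are numbers $\varepsilon_\delta^*\to0$ such that, whenever $\varepsilon^*_\delta\le\varepsilon_\delta\to0$, the problems $(\mathcal P_\delta^{\varepsilon_\delta})$ have solutions $v_\delta$ and*

$$\lim_{\delta\to0}\ \min(\mathcal P_\delta^{\varepsilon_\delta})=\min(\mathcal P).$$

*Every weak limit point of $v_\delta$ in $L^q(Q)$ solves $(\mathcal P)$, and along the corresponding subsequence the states converge as in Theorem 3.1 iii).*

*Proof - Step 1: existence.* Write $|||y|||=\|y\|_{L^2(Q)}+\|y(T)\|_{L^1(\Omega)}$. Let $v_n\rightharpoonup v$ in $L^q(Q)$. By Theorem 3.1 we can choose $\delta_n\to0$ with $\omega_{\delta_n}\to0$ and $|||y_{\delta_n}(v_n)-y(v_n)|||\le1/n$. The same theorem gives $|||y_{\delta_n}(v_n)-y(v)|||\to0$. Hence $|||y(v_n)-y(v)|||\to0$.

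By (H3), the state terms of $J$ and the constraint integral are continuous for $|||\cdot|||$. The control term is convex and continuous on $L^q(Q)$, hence weakly lower semicontinuous. Since $U_{ad}$ is weakly compact, $(\mathcal P)$ has a solution $v^*$.

*Step 2: upper bound.* The cell averages $v^*_\delta$ of $v^*$ belong to $U_{ad,\delta}$ by Jensen's inequality, and converge to $v^*$ in $L^q(Q)$. Put

$$\varepsilon_\delta^*=\int_QF^+(x,t,y_\delta(v_\delta^*))^2\,dx\,dt.$$

By Theorem 3.1, $\varepsilon_\delta^*\to0$ and $J(y_\delta(v_\delta^*),v_\delta^*)\to\min(\mathcal P)$. For $\varepsilon_\delta\ge\varepsilon_\delta^*$, the discrete feasible set is compact and contains $v_\delta^*$. So a solution $v_\delta$ exists, and $\limsup\min(\mathcal P_\delta^{\varepsilon_\delta})\le\min(\mathcal P)$.

*Step 3: lower bound.* Every subsequence has a further subsequence along which $v_\delta\rightharpoonup v\in U_{ad}$. Then $|||y_\delta(v_\delta)-y(v)|||\to0$. Since $\varepsilon_\delta\to0$, the control $v$ is feasible for $(\mathcal P)$. Finally,

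$$\min(\mathcal P)\le J(y(v),v)\le\liminf J(y_\delta(v_\delta),v_\delta).$$

Together with Step 2, this proves the theorem. ■

The assumption $\omega_\delta\to0$ cannot be dropped.

**Proposition 5.1.** *Take the state equation, obstacle and subsequence of Theorem 4.1, now with a variable control $v$. Let $L=\ell=0$, $G=v^2$ and $F=y-1$. Then $\min(\mathcal P)=0$. However, there is $c>0$ such that $\inf(\mathcal P_\delta^\varepsilon)\ge c$ for all $\varepsilon\in[0,c]$ and all small $\delta$ in the subsequence.*

*Proof -* The control $v=0$ is feasible for $(\mathcal P)$ by Theorem 4.1 ii). By iii), $\|(y_\delta(0)-1)^+\|_{L^2(Q)}\ge2c_2$ for some $c_2>0$ and all small $\delta$.

Subtract the schemes for the controls $v$ and $0$, and test with the difference $e^i$ of the states. This gives $\|e^i\|\le\|e^{i-1}\|+\tau\|\bar v^i\|$. Hence

$$\|y_\delta(v)-y_\delta(0)\|_{L^2(Q)}\le T\|v\|_{L^2(Q)}.$$

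If $\varepsilon\le c_2^2$, every feasible discrete control therefore satisfies $\|v\|_{L^2(Q)}\ge c_2/T$. ■

## 6. Conclusion.

For measurable obstacles, stability and consistency only show that the fully discrete scheme accumulates at weak solutions. It selects the minimal one when the length $\sqrt{\tau+\gamma}$ is large compared with $h$, or when its matrix is asymptotically an M-matrix. For the unpenalized scheme on the meshes of Corollary 4.1, there is no other way to obtain convergence for all data.

Some questions remain. Necessity is proved under (N), not for every sequence of meshes, and the obstacle of Theorem 4.1 depends on the sequence. We do not know whether the logarithm in (3.5) is optimal, or whether $h^2/(\tau+\gamma)\to0$ is necessary when $\gamma>0$. Finally, Theorem 3.1 gives no rate in $\delta$, and it would be useful to find classes of discontinuous obstacles for which one holds.

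## REFERENCES

[1] **M. Bergounioux, H. Zidani**, *A fully discrete approximation for control problems governed by parabolic variational inequalities*, SIAM J. Numer. Anal., Vol. 39 (2002).

[2] **L. Boccardo, F. Murat**, *Almost everywhere convergence of the gradients of solutions to elliptic and parabolic equations*, Nonlinear Anal., Vol. 19 (1992), p. 581-597.

[3] **C. Carstensen**, *Quasi-interpolation and a posteriori error analysis in finite element methods*, M2AN, Vol. 33 (1999), p. 1187-1202.

[4] **J. J. Carvajal, D. Damircheli, T. Führer, F. Fuica, M. Karkulik**, *A space-time finite element method for parabolic obstacle problems*, arXiv:2503.07808 (2025).

[5] **P. G. Ciarlet, P.-A. Raviart**, *Maximum principle and uniform convergence for the finite element method*, Comput. Methods Appl. Mech. Engrg., Vol. 2 (1973), p. 17-31.

[6] **E. B. Davies**, Heat Kernels and Spectral Theory, Cambridge University Press, 1989.

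[7] **A. Duhamel**, *Approximations des solutions d'inéquations variationnelles paraboliques avec convexe dépendant du temps*, Thèse de 3ème cycle, Lille, 1981.

[8] **R. Glowinski, J.-L. Lions, R. Trémolières**, Numerical Analysis of Variational Inequalities, North-Holland, 1981.

[9] **A. Fetter**, *$L^\infty$-error estimate for an approximation of a parabolic variational inequality*, Numer. Math., Vol. 50 (1987), p. 557-565.

[10] **T. Gudi, P. Majumder**, *Crouzeix-Raviart finite element approximation for the parabolic obstacle problem*, Comput. Methods Appl. Math., Vol. 20 (2020).

[11] **D. Adak, G. Manzini, S. Natarajan**, *Virtual element approximation of two-dimensional parabolic variational inequalities*, arXiv:2105.14418 (2021).

[12] **C. Johnson**, *A convergence estimate for an approximation of a parabolic variational inequality*, SIAM J. Numer. Anal., Vol. 13 (1976), p. 599-606.

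[13] **T. Klimsiak, A. Rozkosz**, *Obstacle problem for semilinear parabolic equations with measure data*, arXiv:1301.5795 (2013).

[14] **P. Lindqvist, M. Parviainen**, *Irregular time dependent obstacles*, J. Funct. Anal., Vol. 263 (2012); arXiv:1011.1901.

[15] **F. Mignot, J.-P. Puel**, *Inéquations d'évolution paraboliques avec convexes dépendant du temps. Applications aux inéquations quasi-variationnelles d'évolution*, Arch. Rational Mech. Anal., Vol. 64 (1977), p. 59-91.

[16] **H.-M. Nguyen**, *Some new characterizations of Sobolev spaces*, J. Funct. Anal., Vol. 237 (2006), p. 689-720.

[17] **E. Otárola, A. J. Salgado**, *Finite element approximation of the parabolic fractional obstacle problem*, SIAM J. Numer. Anal., Vol. 54 (2016); arXiv:1507.01985.

[18] **M. Pierre**, *Problèmes d'évolution avec contraintes unilatérales et potentiels paraboliques*, Comm. Partial Differential Equations, Vol. 4 (1979), p. 1149-1197.

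[19] **E. M. Stein**, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

[20] **V. Thomée, L. B. Wahlbin**, *On the existence of maximum principles in parabolic finite element equations*, Math. Comp., Vol. 77 (2008), p. 11-19.

[21] **C. Vuik**, *An $L^2$-error estimate for an approximation of the solution of a parabolic variational inequality*, Numer. Math., Vol. 57 (1990), p. 453-471.
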